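# Coded Experimental Design Networks Admit No Computable Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimental design networks allocate link capacity to maximize the aggregate D-optimal utility of Bayesian learners. When sources only forward samples, a $1-1/e$ approximation can be computed in polynomial time. We ask what can be guaranteed when sources may use arbitrary block codes. We consider one-hop networks in which independent, memoryless Gaussian sources multicast over noiseless, bit-limited links. Each learner fits a scalar Gaussian model to local labels that also depend linearly on the sources. We prove that no algorithm, whatever its running time, approximates the optimal utility of all such networks within any constant factor. The same holds for a factor $(\log|\mathcal S|)^{\alpha}$, where $|\mathcal S|$ is the number of sources and $\alpha>0$ is an absolute constant, and for the link capacity needed to reach a fixed utility. The reduction starts from $\mathrm{MIP}^*=\mathrm{RE}$. Nonlinear codes are controlled by a central limit theorem for Fisher information whose error per coordinate does not depend on the dimension. It holds on average over the number of summands, under a regularity condition that can be imposed on every code.

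**Index Terms:** Experimental design, multicast, network source coding, uncomputability, Fisher information.

## I. Introduction

In an *experimental design network* [1], [2], sensors send data over links of limited capacity to learners that perform Bayesian linear regression. The network is designed to maximize the aggregate D-optimal utility, that is, the total reduction in the log-determinants of the learners' error covariances. Li et al. [1] give centralized and distributed algorithms with a $1-1/e$ guarantee for Gaussian sources and multicast transmissions.

That guarantee is measured against the best way of *forwarding* samples. A source could instead compress or combine its measurements. Its message could also help learners with different tasks, by letting them remove a confounding effect from their own data. The natural benchmark is then the best utility that *any* use of the links can deliver. One would not expect an exact formula for it, but one might hope for a constant-factor approximation, as in the forwarding case.

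We show that no such approximation can be computed. Our **contributions** are the following.

- We formulate a coded variant of the problem, with independent Gaussian sources, one multicast hop, and learners that hold local labels.
- For every $\kappa>200$, we prove it undecidable whether such a network attains average utility at least $1/200$, or at most $1/\kappa$ even with links $\kappa$ times faster. This rules out every constant approximation factor, for both utility and required capacity. Encoders, decoders and block lengths are unrestricted.
- We prove a central limit theorem for the Fisher information of sums of independent vectors that satisfy a transport-type condition. Its error per coordinate, averaged over the number of summands, is independent of the dimension.

The main difficulty is the converse. Separating utilities by an arbitrary factor requires bounding codes that have far more capacity than the intended solution. Such codes are far from equality in the usual information inequalities, and they may use binning or lattices. We handle them by making each learner depend on a sum over many sources, and showing that this sum behaves like a Gaussian vector given the messages. The block length is chosen after the network, so the dimension of the sum can be arbitrarily larger than its number of terms.

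Sec. II reviews earlier work and Sec. III defines the model. Sec. IV states the main theorem and describes the reduction. Sec. V develops the converse, and Sec. VI concludes. Proofs are in the appendices.

## II. Related Work

**Experimental Design Networks.** Liu et al. [2] introduced these networks, and Li et al. [1] added multicast, Gaussian sources and distributed algorithms. Both optimize the rates of Poisson streams of raw samples. We keep their objective but change the model (see Sec. III), so our result does not contradict their guarantees.

**Gaussian Network Source Coding.** Our model is a rate–distortion problem with side information at the decoders [3]. Exact solutions are known for some small Gaussian networks [4], [5]. Lattice codes can outperform standard quantization when a decoder wants a linear function of the sources [6], so a converse cannot assume Gaussian test channels. Computable approximate characterizations, such as that of Avestimehr et al. for relay networks [7], are a common substitute for exact ones.

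**Undecidability.** C. T. Li [8] proved that exact solvability of network coding is undecidable; see also Kühne and Yashfe [9]. The closest results we know of are recent preprints on the uncomputability of Gaussian network capacity [10] and of quantum capacity [11]. These concern noisy channels. Our result concerns source coding over noiseless links, and survives an arbitrary constant factor in rate and utility simultaneously.

**Nonlocal Games.** We use $\mathrm{MIP}^*=\mathrm{RE}$ [12], its version with constant-size answers [13], and parallel repetition of entangled projection games [14]. Culf and Mastel [15] derive gap versions of entangled constraint satisfaction from the first two. Leditzky et al. [16] earlier encoded nonlocal games in multiple-access channels. Decoding a strategy from short lists of labels is standard in hardness of approximation [17].

**Central Limit Theorems.** Known quantitative results typically assume a Poincaré inequality [18], [19], or bounded support or log-concavity [20]. The posterior of a source given an arbitrary message need have none of these properties. Revealing a little extra information to make a measure regular is an idea used by Austin [21] and Eldan [22]. Our proof combines it with a Gaussian analogue of the linearity test of Blum et al. [23].

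## III. Problem Formulation

We depart from [1] in three ways. Capacity is measured in nats, and sources may encode. Learners hold local labels that depend on what the sources measure. Finally, features are fixed and the experiment is repeated over independent periods, in place of Poisson arrivals.

Logarithms are natural. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Euclidean, Frobenius and trace norms. All projections are orthogonal.

**Data Sources.** In each period, every source $s\in\mathcal S$ measures a vector $X_s\sim N(0,I_d)$. Sources are independent.

**Learners.** In each period, learner $\ell\in\mathcal L$ wants a scalar model $\beta^\ell\sim N(0,1)$. It observes the label vector
$$y^\ell=b^\ell\beta^\ell+\sum_{s\in\mathcal S}C^\ell_sX_s+z^\ell,\qquad z^\ell\sim N(0,\Sigma^\ell),$$
where $\beta^\ell$, $z^\ell$ and the sources are independent. A network is specified by the rational arrays $b^\ell$, $C_s^\ell$ and $\Sigma^\ell\succ0$.

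**Network Constraints.** The system runs for $n$ i.i.d. periods. From now on each symbol denotes its $n$-period block. Thus $\beta^\ell\in\mathbb R^n$, and $X_s=(X_{s,a})_{a\in[d]}$ with $X_{s,a}\in\mathbb R^n$. A *code of capacity $\mu$* consists of a block length $n$ and messages $M_s$, each a measurable function of $X_s$ with at most $e^{n\mu}$ values. Every message is multicast to all learners. We write $M=(M_s)_{s\in\mathcal S}$.

**D-Optimal Design Objective.** Learner $\ell$ uses the estimator $\hat\beta^\ell=\mathbb E[\beta^\ell\mid y^\ell,M]$, which minimizes the error covariance. Its utility is
$$U^\ell=-\frac1{2n}\log\det\operatorname{cov}(\hat\beta^\ell-\beta^\ell).$$
Since $-\log x\ge 1-x$, and since Gaussians maximize entropy for a given covariance,
$$\frac1{2n}\mathbb E|\hat\beta^\ell|^2\;\le\;U^\ell\;\le\;\frac1n I(\beta^\ell;y^\ell,M).\tag{1}$$

**Aggregate Utility Optimization.** Let $U_0^\ell\ge0$ be the utility without messages. The optimal aggregate utility is
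$$U^*(\mu)=\sup\ \frac1{|\mathcal L|}\sum_{\ell\in\mathcal L}\big(U^\ell-U_0^\ell\big),$$
where the supremum is over all codes of capacity $\mu$. Dividing by $|\mathcal L|$ does not affect approximation ratios. The *required capacity* is $\mu^*=\inf\{\mu:U^*(\mu)\ge1/200\}$.

## IV. Inapproximability

### A. Main Result

**Theorem 1.** *There is an algorithm that, given a Turing machine and an integer $\kappa\ge2$, outputs a network as in Sec. III and an integer $\mu$ such that:*

*(a) if the machine halts, then $U^*(\mu)\ge1/200$;*

*(b) if it does not halt, then $U^*(\kappa\mu)\le1/\kappa$.*

*Moreover, $\log|\mathcal S|\le\kappa^{C}$ for an absolute constant $C$, whenever $\kappa$ exceeds a threshold computable from the machine.*

An algorithm *approximates* a quantity $x$ within a factor $c$ if it always halts with a number in $[x/c,x]$.

**Corollary 1.** *Over the networks of Sec. III, no algorithm approximates $U^*(\mu)$ within any constant factor. For an absolute constant $\alpha>0$, none approximates it within $(\log|\mathcal S|)^\alpha$ when $|\mathcal S|\ge3$. Both statements also hold for $\mu^*$, over networks where it is finite.*

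The proofs are in App. E. They bound the left side of (1) from below and the right side from above. Both results therefore also hold if $U^\ell$ is replaced by either side of (1), that is, by the A-optimal utility or the information gain. In particular, every computable inner or outer bound on $U^*$ is off by an unbounded factor over this class of networks.

### B. Projection Games

A *projection game* has disjoint finite sets of left and right questions, a rational distribution $\nu$ on left–right pairs $(u,v)$, and partial maps $\pi_{uv}:[d]\to[d]$. Answers $(a,b)$ win if $\pi_{uv}(a)$ is defined and equals $b$. Let $\mathrm{val}^*$ be the supremum of the winning probability over finite-dimensional entangled strategies.

Suppose real $n\times n$ matrices $G^w_a\succeq0$ satisfy $\sum_aG^w_a\preceq I$ for each question $w$. Completing them to measurements on a maximally entangled state gives
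$$\mathbb E_{(u,v)\sim\nu}\ \frac1n\sum_{a\in\operatorname{dom}\pi_{uv}}\operatorname{tr}\big(G^u_aG^v_{\pi_{uv}(a)}\big)\le\mathrm{val}^*.\tag{2}$$

A *perfect assignment* is a family of real projections $R^w_a$ of a common finite dimension, with $\sum_aR^w_a=I$ for each $w$. For each $(u,v)$ in the support of $\nu$, we require $R^u_a\preceq R^v_{\pi_{uv}(a)}$ if $\pi_{uv}(a)$ is defined, and $R^u_a=0$ otherwise.

**Lemma 1.** *Given a Turing machine and a rational $\sigma\in(0,1/2]$, one can compute a projection game that has a perfect assignment if the machine halts, and has $\mathrm{val}^*\le\sigma$ otherwise. It has $d\le\sigma^{-O(1)}$ and at most $q^{O(\log(1/\sigma))}$ questions, where $q\ge2$ is computable from the machine alone.*

App. A derives this from [12]–[14] by a standard argument.

### C. Network Construction

Set $\varepsilon=1/(32\kappa^2)$ and take the game of Lemma 1 with $\sigma=\varepsilon^6$. Define the integers
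$$\tau=2d^2/\varepsilon,\qquad J=(24d^2\tau^2/\varepsilon)^2,\qquad\mu=\lceil\log\tau\rceil+1.\tag{3}$$
Note that $\log\tau<\mu\le3\log\tau$.

**Sources.** There is one source $(w,j)$ for each question $w$ and each $j\in[\tau^24^J]$. Its $d$ coordinates correspond to answers.

**Learners.** Let $\mathcal D$ be the distribution on subsets of $[d]$ that picks a size uniformly from $[d]$, and then a uniform subset of that size. Each element is included with probability at least $1/2$. A random learner is specified by three independent choices:

1. questions $(u,v)\sim\nu$, for which we write $\pi=\pi_{uv}$;
2. a uniform scale $i\in[J]$, and a uniform block $B$ from the partition of $[\tau^24^J]$ into intervals of length $\tau^24^i$;
3. two independent sets $S,S'\sim\mathcal D$.

All probabilities are rational, so by repeating learners we make this the uniform distribution on $\mathcal L$.

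Let $S_0=\{a\in S\cap\operatorname{dom}\pi:\pi(a)\in S'\}$. The learner observes
$$y_a=\beta+\xi+W_a+W'_{\pi(a)},\qquad a\in S_0,\tag{4}$$
where $\xi,Z,Z'$ are independent standard Gaussian noise vectors and
$$W=2^{-i}\sum_{j\in B}X_{(u,j)}+Z,\qquad W'=2^{-i}\sum_{j\in B}X_{(v,j)}+Z'.$$

Each label hides $\beta$ behind two confounders of variance about $\tau^2$. Intuitively, the learner gains only along directions of $\mathbb R^n$ in which *both* confounders of some label are described accurately. A source can afford about $n$ accurate directions in total over its $d$ answers. A perfect assignment tells it which ones to choose.

## V. Bounding Arbitrary Codes

### A. Regularization

We first reveal additional information about each source, which can only help the learners.

**Definition 1 (Regularity).** A pair $(X,P)$, with $X\in\mathbb R^N$ square-integrable, is *$\iota$-regular* if $\mathbb E\operatorname{cov}(X\mid P)\preceq I$ and every random variable $P'$ jointly distributed with $(X,P)$ satisfies
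$$\mathbb E\big|\mathbb E[X\mid P,P']-\mathbb E[X\mid P]\big|^2\le4\,I(X;P'\mid P)+\iota.\tag{5}$$

**Lemma 2.** *Let $X\sim N(0,I_N)$, $I(X;M)\le k$ and $\iota>0$. There is a random variable $P$ that determines $M$, such that $(X,P)$ is $\iota$-regular and $K=\mathbb E\operatorname{cov}(X\mid P)$ satisfies $-\log\det K\le4k$. Every subvector of $X$ also forms an $\iota$-regular pair with $P$.*

The proof is in App. B.

### B. A Dimension-Free Central Limit Theorem

**Theorem 2.** *Let $\tau,J,N$ be positive integers. Let $(X_j,P_j)$, $j\in[\tau^24^J]$, be independent $16^{-J}$-regular pairs in $\mathbb R^N$, and let $Z\sim N(0,I_N)$ be independent of them. For a scale $i$ and block $B$ as in Sec. IV-C, put*
$$W=2^{-i}\sum_{j\in B}X_j+Z,\qquad\rho=\mathbb E[Z\mid W,(P_j)_j],\qquad F=\mathbb E\rho\rho^\top,$$
*and let $\bar K$ be the average of $K_j=\mathbb E\operatorname{cov}(X_j\mid P_j)$ over $j\in B$. Then*
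$$\mathbb E_{i,B}\big\|F-(I+\tau^2\bar K)^{-1}\big\|_1\le\frac{12\tau^2N}{\sqrt J}.$$

The proof is in App. C. Here $F$ is the Fisher information matrix of $W$ given the $P_j$. The theorem says that it is close to that of a Gaussian with the same average conditional covariance. The summands need not be identically distributed.

### C. From Fisher Information to Strategies

Fix a learner. Suppose each source $s$ has a variable $P_s$ that determines $M_s$. Suppose also that the pairs $(X_s,P_s)$ are independent of each other and of $(\beta,\xi,Z,Z')$. Let $P=(P_s)_s$, and define
$$\rho=\mathbb E[Z_S\mid W_S,P],\quad \rho'=\mathbb E[Z'_{S'}\mid W'_{S'},P],\quad F=\mathbb E\rho\rho^\top,\quad F'=\mathbb E\rho'\rho'^\top.$$
A subscript $S$ denotes restriction to the blocks in $S$. The next lemma is a matrix form of Stam's argument [24].

**Lemma 3.** *Let $\Theta$, $(\Xi_a)_{a\in S}$ and $(\Xi'_b)_{b\in S'}$ be projections on $\mathbb R^n$ with*
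$$\Theta+\Xi_a+\Xi'_{\pi(a)}=I\qquad\text{for all }a\in S_0.\tag{6}$$
*Stack the two families into block columns $\Xi$ and $\Xi'$. Then*
$$2I(\beta;y,M)\le\operatorname{tr}\Theta+\operatorname{tr}(\Xi^\top F\Xi)+\operatorname{tr}(\Xi'^\top F'\Xi').$$

A source may describe linear combinations of its answers. The random set $S$ lets us separate them.

**Lemma 4.** *Let $0\prec K\preceq I$ consist of $d\times d$ blocks of size $n$, and let $\tau>1$. For every nonempty $S\subseteq[d]$ there are projections $(Q_a)_{a\in S}$, depending only on $K,S,\tau$, such that*
$$(I+\tau^2K_S)^{-1}\preceq\operatorname{diag}(Q_a)_{a\in S}+\frac d\tau I,\qquad \mathbb E_{S\sim\mathcal D}\sum_{a\in S}\operatorname{tr}Q_a\le\frac{-\log\det K}{\log\tau}.$$

These projections act as a short list of answers. The last lemma turns two such lists into a strategy.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. Let $(Q_a)_{a\in S}$ and $(Q'_b)_{b\in S'}$ be projections on $\mathbb R^n$ with total traces $t$ and $t'$. There are positive semidefinite families $(G_a)$, depending only on $(Q_a)$, and $(G'_b)$, depending only on $(Q'_b)$, each with sum at most $I$, that have the following property. For every $S_0\subseteq S$ and $\pi:S_0\to S'$, there are projections satisfying (6) and*
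$$\operatorname{tr}\Theta+\sum_{a\in S}\operatorname{tr}(\Xi_aQ_a)+\sum_{b\in S'}\operatorname{tr}(\Xi'_bQ'_b)\le\varepsilon(t+4t')+\frac2{\varepsilon^5}\sum_{a\in S_0}\operatorname{tr}(G_aG'_{\pi(a)}).$$

Lemmas 3–5 are proved in App. D.

## VI. Conclusion

Once sources may encode and learners hold correlated local data, the optimal utility of an experimental design network has no computable constant-factor approximation. This holds already for one hop and independent Gaussian sources. A constant-factor guarantee must therefore restrict the networks, or compare against a restricted class of codes.

In our instances the dimension and the numbers of sources and learners all grow. We do not know whether the result holds with a bounded number of learners, or with the Poisson arrivals and random features of [1]. It is also open whether the polylogarithmic factor in Corollary 1 can be made polynomial.

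## Appendix A. Proof of Lemma 1

We use two published results.

**Fact 1** ([12], [13]; see also [15, Sec. 1 and Thm. 2.2]). From a Turing machine one can compute a two-player game, with a rational question distribution $p$ and an answer set of absolute constant size, that has the following properties. If the machine does not halt, then $\mathrm{val}^*\le1/2$. If it halts, there are finite-dimensional projective measurements $(E^x_c)_c$ such that, for all $(x,x')$ in the support of $p$, the operators $E^x_c$ and $E^{x'}_{c'}$ commute, and their product is zero whenever $(c,c')$ is rejected.

**Fact 2** ([14]). There are absolute constants $c_1,c_2>0$ such that the $r$-fold parallel repetition of a projection game with entangled value $1-\delta$ has entangled value at most $(1-c_1\delta^{c_2})^{r/2}$.

We convert the game of Fact 1 to a projection game. The left player receives $(x,x')\sim p$ and answers a pair $(c,c')$. The right player receives $(1,x)$ or $(2,x')$, with equal probability. The projection is defined on accepted pairs and returns the corresponding component.

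If the machine halts, the operators $E^x_cE^{x'}_{c'}$ on the left and $E^x_c$, $E^{x'}_{c'}$ on the right form a perfect assignment. We make them real by replacing complex entries with real $2\times2$ blocks.

Now suppose it does not halt. Consider a strategy with state $\psi$ that loses with probability $\delta$. By Naimark dilation we may take it to be projective. Let $A_c$ and $A'_{c'}$ be the marginals of the left measurement on $(x,x')$. Let $B_c$ and $B'_{c'}$ be the right measurements on $(1,x)$ and $(2,x')$. Let $\tilde A_c$ be the first marginal of the left measurement on $(x,\tilde x)$, where $\tilde x$ is drawn afresh from $p(\cdot\mid x)$. Then $(\tilde A,B')$ is a strategy for the original game.

For a family of vectors indexed by answers, use the norm $(\mathbb E\sum|\cdot|^2)^{1/2}$. The squared norm of $(A_c-B_c)\psi$ is twice the probability that the two outcomes differ, so it is at most $4\delta$. The same holds for $(\tilde A_c-B_c)\psi$ and $(A'_{c'}-B'_{c'})\psi$.

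Passing through $A_cB'_{c'}\psi$, we see that $\tilde A_cB'_{c'}\psi$ and $A_cA'_{c'}\psi$ are at distance at most $6\sqrt\delta$. On rejected pairs the latter family has norm at most $\sqrt\delta$. Hence $(\tilde A,B')$ loses with probability at most $49\delta$, and so $\delta\ge1/98$.

Finally, repeat the projection game $O(\log(1/\sigma))$ times and apply Fact 2. Tensor products preserve perfect assignments, and the size bounds follow. ∎

## Appendix B. Proof of Lemma 2

For any $P$, with $K=\mathbb E\operatorname{cov}(X\mid P)\preceq I$, the maximum-entropy bound gives
$$2I(X;P)\ge-\log\det K\ge\operatorname{tr}(I-K)=\mathbb E\big|\mathbb E[X\mid P]\big|^2.\tag{7}$$
Among variables $P$ that determine $M$, consider
$$\Psi(P)=\mathbb E\big|\mathbb E[X\mid P]\big|^2-4I(X;P).$$
By (7), $\Psi(P)\le-2I(X;P)\le0$. Choose $P$ with $\Psi(P)\ge\max\{\sup\Psi-\iota,\ \Psi(M)\}$. Since $\Psi(M)\ge-4k$, we have $I(X;P)\le2k$. Then (7) gives $-\log\det K\le4k$.

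For any $P'$, the pair $(P,P')$ also determines $M$, so $\Psi(P,P')\le\Psi(P)+\iota$. By the chain rule and the orthogonality of martingale increments, this inequality is (5).

For a subvector $X_S$, take $P'$ conditionally independent of $X$ given $(X_S,P)$. Then $I(X;P'\mid P)=I(X_S;P'\mid P)$, and dropping coordinates can only decrease the left side of (5). ∎

## Appendix C. Proof of Theorem 2

Subtracting $\mathbb E[X_j\mid P_j]$ from $X_j$ changes neither $\rho$, $K_j$ nor regularity. We therefore assume $\mathbb E[X_j\mid P_j]=0$, so that $K_j=\mathbb EX_jX_j^\top$.

In Steps 1–3 we consider one pair $(X,P)$. For $\eta>0$, define
$$Y=\sqrt\eta X+Z,\qquad a=\mathbb E[X\mid P,Y],\qquad e(\eta)=\mathbb E|a|^2.$$
The function $e$ is nondecreasing. The I-MMSE identity [25] states that $\mathcal I(\eta)=I(X;Y\mid P)$ satisfies
$$\mathcal I(\eta)=\frac12\int_0^\eta\big(\operatorname{tr}K-e(t)\big)\,dt.$$
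In particular $\mathcal I(\eta)\le\eta N/2$. For $\eta\in[4^{-J},1]$ we have $16^{-J}\le\eta^2N$, so (5) yields
$$e(\eta)\le3\eta N.\tag{8}$$

Fix $\eta\in[4^{-J},1/4]$. Let $Y'=\sqrt\eta X+Z'$ use independent noise, and let $a'=\mathbb E[X\mid P,Y']$.

**Step 1: The two estimates are nearly orthogonal.** The pair $(Y,Y')$ has the sufficient statistic $(Y+Y')/\sqrt2$, which is an observation with parameter $2\eta$. Since $Y$ and $Y'$ are independent given $(X,P)$,
$$I(Y;Y'\mid P)=2\mathcal I(\eta)-\mathcal I(2\eta)=\frac12\int_0^\eta\big(e(t+\eta)-e(t)\big)\,dt\le3\eta^2N.$$

Construct $\tilde Y$ so that $(P,Y,\tilde Y)$ has the law of $(P,Y,Y')$, and $\tilde Y$ is independent of $X$ given $(P,Y)$. Then $\mathbb E[X\mid P,\tilde Y]=\mathbb E[a\mid P,\tilde Y]$. By data processing, $I(X;\tilde Y\mid P)\le I(Y;\tilde Y\mid P)\le3\eta^2N$. Applying (5) with $P'=\tilde Y$ gives
$$\mathbb E\big|\mathbb E[a\mid P,Y']\big|^2=\mathbb E\big|\mathbb E[X\mid P,\tilde Y]\big|^2\le13\eta^2N.$$
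As $a'$ is a function of $(P,Y')$, Cauchy–Schwarz and (8) imply
$$\gamma:=\mathbb E\langle a,a'\rangle\le7\eta^{3/2}N.\tag{9}$$

**Step 2: A linearity test.** Let $b=\mathbb E[X\mid P,Y,Y']$. Since $\mathbb E\langle b,a\rangle=\mathbb E\langle b,a'\rangle=e(\eta)$,
$$\mathbb E|b-a-a'|^2=e(2\eta)-2e(\eta)+2\gamma.\tag{10}$$

Condition on $(X,P)$ and expand $a=\sum_{k\ge0}g_k(Z)$ by Hermite degree. Then $a'=\sum_kg_k(Z')$, while $b$ is a function of $\bar Z=(Z+Z')/\sqrt2$. We have
$$\mathbb E\big[g_k(Z)+g_k(Z')\mid\bar Z\big]=2^{1-k/2}g_k(\bar Z).$$
The squared distance from $a+a'$ to the space of functions of $\bar Z$ is therefore
$$\sum_{k\ge1}(2-2^{2-k})\,\mathbb E_Z|g_k|^2\ge\sum_{k\ge2}\mathbb E_Z|g_k|^2.$$
Averaging over $(X,P)$ shows that $\sum_{k\ge2}\mathbb E|g_k|^2$ is at most the quantity in (10). Also, $\mathbb E|g_0|^2=\gamma$.

Write $g_1(Z)=\sqrt\eta\,HZ$, where $H=\eta^{-1/2}\mathbb E[aZ^\top\mid X,P]$. Put $f(\eta)=e(\eta)/(\eta N)$, which lies in $[0,3]$ by (8). Using (9), we obtain
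$$0\le\Delta(\eta):=\frac1N\mathbb E\Big|\frac a{\sqrt\eta}-HZ\Big|^2\le2f(2\eta)-2f(\eta)+21\sqrt\eta.$$
Sum this over $\eta=2^{-2},2^{-3},\dots,2^{-2J}$. The terms in $f$ telescope, and hence
$$\sum_{i=1}^J\Delta(4^{-i})\le6+21\sum_{h\ge2}2^{-h/2}\le42.\tag{11}$$

**Step 3: The slope.** By (8), $\mathbb E\|H\|_F^2\le3N$. Substitute $Z=Y-\sqrt\eta X$ in the definition of $H$. Since $\mathbb EaY^\top=\mathbb EXY^\top=\sqrt\eta K$ and $\mathbb EaX^\top=\mathbb Eaa^\top$, we get $\mathbb EH=K-\mathbb Eaa^\top$. As $0\preceq\mathbb Eaa^\top\preceq K\preceq I$,
$$\|\mathbb EH-K\|_F^2\le e(\eta)\le3\eta N.\tag{12}$$

**Step 4: The sum.** Fix $i$ and $B$. Let $\eta=4^{-i}$ and $m=|B|=\tau^2/\eta$. Define $Y_j,a_j,H_j,\Delta_j$ as above, using the *same* noise $Z$ for every $j$. Put
$$r=\frac1m\sum_{j\in B}\frac{a_j}{\sqrt\eta}-\bar KZ.$$
This is the sum of the averages over $B$ of $a_j/\sqrt\eta-H_jZ$, of $(H_j-\mathbb EH_j)Z$, and of $(\mathbb EH_j-K_j)Z$. The $H_j$ are independent of each other and of $Z$, so the second average has mean square at most $3N/m\le3\eta N$. Jensen's inequality and (12) bound the other two. Thus
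$$\mathbb E|r|^2\le3N\Big(\frac1m\sum_{j\in B}\Delta_j(\eta)+6\eta\Big).$$
A uniform element of a uniform block is uniform on $[\tau^24^J]$ at every scale. So (11) gives
$$\mathbb E_{i,B}\,\mathbb E|r|^2\le3N(42+2)/J=132N/J.\tag{13}$$

Let $\mathcal G$ be generated by $W$ and all the $P_j$. The variable $W$ is determined by $Y_j$ and the $X_{j'}$ with $j'\ne j$. Given these and all the $P$'s, the conditional mean of $X_j$ is $a_j$, by independence. Hence $\mathbb E[X_j\mid\mathcal G]=\mathbb E[a_j\mid\mathcal G]$.

Taking conditional expectations in $W-Z=\sqrt\eta\sum_{j\in B}X_j$ now gives
$$W-\rho=\tau^2(\bar K\rho+\hat r),\qquad\hat r=\mathbb E[r\mid\mathcal G].$$
Multiply by $Z^\top$ and take expectations. Since $\mathbb EWZ^\top=I$ and $\mathbb E\rho Z^\top=F$,
$$F=(I+\tau^2\bar K)^{-1}\big(I-\tau^2\,\mathbb E\hat rZ^\top\big).$$
Finally, $\|\mathbb E\hat rZ^\top\|_1\le(N\,\mathbb E|r|^2)^{1/2}$. The theorem follows from (13), Jensen's inequality and $\sqrt{132}<12$. ∎

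## Appendix D. Proofs of Lemmas 3–5

*Proof of Lemma 3.* The likelihood of $y$ depends on $(\beta,\xi)$ only through $\theta=\beta+\xi$. With $\phi$ the standard Gaussian density,
$$p(y\mid\beta,P)=\int p(y\mid\theta,P)\,\phi(\theta-\beta)\,d\theta.$$
Hence $\nabla_\beta\log p(y\mid\beta,P)=\mathbb E[\xi\mid y,\beta,P]$.

The Gaussian logarithmic Sobolev inequality [26] states that a law with density $g$ relative to $N(0,I)$ has relative entropy at most half its mean of $|\nabla\log g|^2$. Applying it to the posterior of $\beta$ given $(y,P)$ yields
$$2I(\beta;y,M)\le2I(\beta;y,P)\le\mathbb E\big|\mathbb E[\xi\mid y,\beta,P]\big|^2.\tag{14}$$

Let $V=\xi-\Theta\xi-\Xi^\top Z_S-\Xi'^\top Z'_{S'}$. By (6), $V$ is uncorrelated with $\xi+Z_a+Z'_{\pi(a)}$ for every $a\in S_0$. These vectors and $V$ are jointly Gaussian, and together they are independent of $\beta$, the sources and $P$. Therefore $V$ is independent of $(y,\beta,P)$, and $\mathbb E[V\mid y,\beta,P]=0$.

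Conditioning first on $(\beta,\xi,W_S,W'_{S'},P)$, which determines $y$, we obtain
$$\mathbb E[\xi\mid y,\beta,P]=\mathbb E\big[\Theta\xi+\Xi^\top\rho+\Xi'^\top\rho'\ \big|\ y,\beta,P\big].$$
The three summands are independent and centered. Jensen's inequality and (14) finish the proof. ∎

*Proof of Lemma 4.* Let $\Omega=K_S^{-1}\succeq I$. Let $Q_a$ be the spectral projection of the diagonal block $\Omega_{aa}$ onto $(\tau,\infty)$. By Cauchy–Schwarz, $\Omega\preceq d\operatorname{diag}(\Omega_{aa})$. Consequently
$$(I+\tau^2K_S)^{-1}\preceq\operatorname{diag}\Big(\big(I+\tfrac{\tau^2}d\Omega_{aa}^{-1}\big)^{-1}\Big)\preceq\operatorname{diag}(Q_a)+\frac d\tau I.$$

Put $\varphi(S)=-\log\det K_S$, with $\varphi(\emptyset)=0$. The Schur complement formula and $\Omega_{aa}\succeq I$ give
$$\varphi(S)-\varphi(S\setminus\{a\})=\log\det\Omega_{aa}\ge(\log\tau)\operatorname{tr}Q_a\ge0.$$
Let $\varphi_k$ be the average of $\varphi$ over sets of size $k$. Then
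$$(\log\tau)\,\mathbb E_S\sum_{a\in S}\operatorname{tr}Q_a\le\sum_{k=1}^d\frac kd(\varphi_k-\varphi_{k-1})\le\varphi_d=-\log\det K.\qquad∎$$

*Proof of Lemma 5.* Let $\Pi$ be the spectral projection of $\sum_aQ_a$ onto $[0,\varepsilon^{-1}]$. Let $\Pi'$ be that of $\sum_bQ'_b$ onto $[0,\varepsilon^{-3}]$. Their coranks are at most $\varepsilon t$ and $\varepsilon^3t'$. Define
$$G_a=\varepsilon\,\Pi Q_a\Pi,\qquad G'_b=\varepsilon^3\,\Pi'Q'_b\Pi'.$$
Each family sums to at most $I$.

Let $\Pi_0$ project onto the intersection of the ranges of $\Pi$ and $\Pi'$. Then $\Pi_1=\Pi-\Pi_0$ is a projection of rank at most $\varepsilon^3t'$. Let $E_b\preceq\Pi_0$ be the spectral projection of $\Pi_0Q'_b\Pi_0$ onto $(\varepsilon,1]$. Set
$$\Theta=I-\Pi_0,\qquad\Xi'_b=\Pi_0-E_b,\qquad\Xi_a=E_{\pi(a)}\ \ (a\in S_0),$$
and $\Xi_a=0$ for $a\notin S_0$. These satisfy (6). We bound the three terms in turn.

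First, $\operatorname{tr}\Theta\le\varepsilon t+\varepsilon^3t'$.

Second, $\operatorname{tr}(\Xi'_bQ'_b)$ is the sum of those eigenvalues of $\Pi_0Q'_b\Pi_0$ that are at most $\varepsilon$. At most $\operatorname{tr}Q'_b$ of them are nonzero, so $\sum_b\operatorname{tr}(\Xi'_bQ'_b)\le\varepsilon t'$.

Third, $E_b\preceq\varepsilon^{-1}\Pi_0Q'_b\Pi_0$ and $\Pi_0=\Pi\Pi'-\Pi_1\Pi'$. Therefore
$$\begin{aligned}\sum_{a\in S}\operatorname{tr}(\Xi_aQ_a)&\le\frac1\varepsilon\sum_{a\in S_0}\|Q_a\Pi_0Q'_{\pi(a)}\|_F^2\\&\le\frac2\varepsilon\sum_{a\in S_0}\|Q_a\Pi\Pi'Q'_{\pi(a)}\|_F^2+\frac2\varepsilon\operatorname{tr}\Big(\Pi_1\sum_{a\in S}Q_a\Big).\end{aligned}$$
The first sum in the last line equals $\varepsilon^{-4}\sum_{a\in S_0}\operatorname{tr}(G_aG'_{\pi(a)})$. Since $\Pi_1\preceq\Pi$, the final trace is at most $\varepsilon^{-1}\cdot\varepsilon^3t'$. Adding the three bounds proves the lemma. ∎

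## Appendix E. Proofs of Theorem 1 and Corollary 1

We use the network of Sec. IV-C, and write $\mathbb E_\ell$ for the average over learners.

*Proof of Theorem 1(a).* Take a perfect assignment. By tensoring with an identity matrix, we may let it act on $\mathbb R^n$ for arbitrarily large $n$. Source $(w,j)$ computes
$$T_{w,j}=\sum_aR^w_aX_{(w,j),a}\sim N(0,I_n).$$
Since $\mu>\log\tau$, the Gaussian rate–distortion theorem [27] provides, for large $n$, a code of capacity $\mu$ with $\mathbb E|T_{w,j}-\hat T_{w,j}|^2\le n/\tau^2$. We take $\hat T_{w,j}$ to be the conditional mean given the message. The errors are then independent and centered, so
$$\delta_w=2^{-i}\sum_{j\in B}(T_{w,j}-\hat T_{w,j})\quad\text{satisfies}\quad\mathbb E|\delta_w|^2\le n.$$

For $a\in S_0$ we have $R^u_aT_{u,j}=R^u_aX_{(u,j),a}$. Because $R^u_a\preceq R^v_{\pi(a)}$, we also have $R^u_aT_{v,j}=R^u_aX_{(v,j),\pi(a)}$. Let $R_0=\sum_{a\in S_0}R^u_a$. The learner can compute
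$$\begin{aligned}\tilde y&=\sum_{a\in S_0}R^u_ay_a-2^{-i}R_0\sum_{j\in B}(\hat T_{u,j}+\hat T_{v,j})\\&=R_0(\beta+\xi+\delta_u+\delta_v)+\sum_{a\in S_0}R^u_a(Z_a+Z'_{\pi(a)}).\end{aligned}$$
Thus $\mathbb E|\tilde y|^2\le6n$ and $\mathbb E\langle\hat\beta,\tilde y\rangle=\mathbb E\langle\beta,\tilde y\rangle=\operatorname{tr}R_0$. By Cauchy–Schwarz and (1),
$$U^\ell\ge\frac1{2n}\mathbb E|\hat\beta|^2\ge\frac1{12}\Big(\frac{\operatorname{tr}R_0}n\Big)^2.$$
Every $a$ with $R^u_a\ne0$ belongs to $S_0$ with probability at least $1/4$. Jensen's inequality gives $\mathbb E_\ell U^\ell\ge1/192$.

Without messages, take $P$ constant, so that $F=I/(1+\tau^2)$. Lemma 3 with $\Xi_a=I$ and $\Theta=\Xi'_b=0$ gives $U_0^\ell\le d/(2\tau^2)<10^{-4}$. Hence $U^*(\mu)\ge1/200$. ∎

*Proof of Theorem 1(b).* Fix any code of capacity $\kappa\mu$, with any block length $n$. Apply Lemma 2 independently to each source, with $k=n\kappa\mu$ and $\iota=16^{-J}$. Let $\bar K^w$ be the average of the resulting matrices over the sources $(w,j)$, $j\in B$. Then $0\prec\bar K^w\preceq I$, and convexity gives
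$$-\log\det\bar K^w\le4n\kappa\mu\le12\kappa n\log\tau.$$

Apply Lemma 4 to $(\bar K^u,S)$ and to $(\bar K^v,S')$. This yields families $(Q_a)$ and $(Q'_b)$ whose total traces satisfy $\mathbb E_\ell t\le12\kappa n$ and $\mathbb E_\ell t'\le12\kappa n$. Then apply Lemma 5 to these families.

Once $(i,B,S,S')$ is fixed, $(G_a)$ depends only on $u$ and $(G'_b)$ only on $v$. Extend both by zero to all of $[d]$. By (2) and $\mathrm{val}^*\le\varepsilon^6$,
$$\mathbb E_\ell\sum_{a\in S_0}\operatorname{tr}(G_aG'_{\pi(a)})\le\varepsilon^6n.$$
The left side of the inequality in Lemma 5 therefore has average at most $(60\kappa+2)\varepsilon n$.

It remains to compare it with the bound of Lemma 3. Since $\Xi^\top\Xi\preceq dI$, Lemma 4 gives
$$\operatorname{tr}(\Xi^\top F\Xi)\le\sum_{a\in S}\operatorname{tr}(\Xi_aQ_a)+\frac{d^2n}\tau+d\,\big\|F-(I+\tau^2\bar K^u_S)^{-1}\big\|_1.$$
For each fixed $(u,S)$, Theorem 2 applies to the subvectors $X_{(u,j),S}$, whose dimension is at most $dn$. By (3), the last two terms have average at most
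$$\Big(\frac{d^2}\tau+\frac{12d^2\tau^2}{\sqrt J}\Big)n=\varepsilon n.$$
The same holds for the primed terms. Lemma 3 and (1) now give
$$\mathbb E_\ell U^\ell\le\frac1n\,\mathbb E_\ell\,I(\beta^\ell;y^\ell,M)\le\frac{(60\kappa+4)\varepsilon}2\le32\kappa\varepsilon=\frac1\kappa.$$
Since $U_0^\ell\ge0$ and the code was arbitrary, $U^*(\kappa\mu)\le1/\kappa$. ∎

*Size of the network.* By Lemma 1 and (3), each of $d$, $\tau$ and $J$ is at most $\kappa^{O(1)}$. Hence
$$\log|\mathcal S|\le O(\log\kappa)\log q+2\log\tau+J\log4\le\kappa^C$$
for an absolute constant $C$, whenever $\kappa\ge q$. ∎

*Proof of Corollary 1.* Let $\alpha=1/(2C)$. Suppose an algorithm achieves a constant factor, or the factor $(\log|\mathcal S|)^\alpha$. Given a Turing machine, choose $\kappa>\max\{q,200^2\}$, and also larger than the square of the constant. On the network of Theorem 1, the approximation factor is at most $\sqrt\kappa$.

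An estimate of $U^*(\mu)$ is then at least $1/(200\sqrt\kappa)>1/\kappa$ if the machine halts, and at most $1/\kappa$ otherwise. This decides the halting problem, a contradiction.

For $\mu^*$, first check whether some $\pi_{uv}$ with $\nu(u,v)>0$ is nowhere defined. If so, there is no perfect assignment and the machine does not halt. Otherwise, at least a quarter of the learners have $S_0\ne\emptyset$. As capacity grows, the sources can be described arbitrarily accurately, and each such learner explains at least $1/4-o(1)$ of the variance of $\beta$ from a single label (4). By (1) and $U_0^\ell<10^{-4}$, $\mu^*$ is finite.

By Theorem 1, $\mu^*\le\mu$ if the machine halts, and $\mu^*\ge\kappa\mu$ otherwise. An approximation within $\sqrt\kappa$ again decides the halting problem. ∎
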